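\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Learning Error Bound for Privacy-Preserving and Byzantine-Robust Decentralized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the learning error theorem of Ye, Zhu and Ling for decentralized stochastic gradient descent (SGD) with clipping, Gaussian noise and robust aggregation. The average model of the non-Byzantine agents performs centralized SGD with an additive bias. We bound this bias by one seminorm, and the three terms of the theorem that depend on the aggregation rule are the values of this seminorm at the models, the gradients and the noise. Expanding one square then gives a telescoping inequality. The proof tunes no auxiliary parameter and imports no lemma. It recovers the theorem in full, together with the accompanying disagreement bound. It also improves the transient error from $O(\ln k/k)$ to $O(1/k)$, and gives a version of the theorem that needs no bound on the stochastic gradients.
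\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ecentralized} learning lets a network of agents train a common model by exchanging messages with their neighbors. These messages create two risks. A curious agent can use them to learn about private data, and a Byzantine agent can falsify them. The usual remedies are to add Gaussian noise to outgoing messages and to apply a robust aggregation rule to incoming ones.

Ye, Zhu and Ling \cite{yzl} quantify how the two remedies interact. Their main theorem \cite[Theorem 2]{yzl} bounds the learning error by seven terms. Combined with their disagreement bound \cite[Theorem 1]{yzl}, it gives an asymptotic learning error of order
\begin{equation}\label{order}
(\rho^2+\chi^2)(\varphi^2+C^2)+\max\{M-\tau,0\}^2,\qquad \varphi:=\min\{M,\tau\}.
\end{equation}
Here $\rho$ and $\chi$ measure the imperfection of the aggregation rule, $C$ is the noise level, $M$ bounds the gradients, and $\tau$ is the clipping threshold. We follow the revised version of \cite{yzl}, which allows any $\tau>0$.

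The original proof estimates the local update and the aggregation separately. It joins the estimates by Young inequalities with three auxiliary parameters, one of which must vary with the step size. We show that these splittings can be avoided.

\subsection{Our Contributions}

\noindent\textbf{C1)} We give a self-contained proof of \cite[Theorem 2]{yzl}, for arbitrary $\rho$, $\chi$ and $\tau$ and without smoothness. All the explicit coefficients of that statement are retained, as is the logarithmic dependence of its noise term on the number of agents.

\noindent\textbf{C2)} From the same aggregation lemma we derive \cite[Theorem 1]{yzl} by a short induction, under a weaker condition on $\rho$. This also yields \eqref{order}, which is \cite[Corollary 1]{yzl}.

\noindent\textbf{C3)} At no extra cost, the argument removes the logarithm from the convergence rate and gives an inequality that holds for unbounded gradients.

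The privacy accounting in \cite{yzl} and its estimates of $\rho$ for particular rules are separate results, which we neither use nor reprove.

\subsection{Related Works}

\noindent\textbf{Robust Aggregation.} The closest work is \cite{yzl}, which contains the only earlier proof of the theorem that we know. Its description of a rule by a contraction constant and a virtual mixing matrix comes from \cite{wu}. Our skewness estimate and our comparison of local and average models follow the corresponding steps of \cite{yzl}.

Measuring an aggregation round by how much it shrinks the disagreement and how far it moves the average is an established idea. The work of \cite{jungle} does so with the diameter, and studies the effective gradient of the average model. The works of \cite{monna,gaucher} use the variance. These works treat smooth costs. Lemma~\ref{lem} combines the two measures, which is what produces the coefficients in \cite{yzl}. The work of \cite{hu} studies privacy and robustness for smooth costs under the Polyak--{\L}ojasiewicz condition. The work of \cite{peng} refines the contraction-constant analysis using a Perron-weighted centroid and a recursion for unsquared distances.

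\noindent\textbf{Stochastic Subgradient Methods.} Weighting the iterations linearly, so that no harmonic sum appears, is due to \cite{lsb}; see also \cite{nl}. Absorbing a gradient bias into the curvature is standard in the analysis of biased SGD; see, for example, \cite{as}. We bound a Gaussian maximum by the usual exponential-moment argument \cite[Section 2.5]{blm}. Each of these steps is written out below.

\subsection{Paper Organization}

Sections~\ref{s2} and~\ref{s3} describe the problem and the algorithm. Section~\ref{s4} states the results. Section~\ref{s5} interprets the tradeoff and compares the two proofs, and Section~\ref{s6} concludes. Complete proofs follow in the supplementary material.

\section{Problem Statement}\label{s2}

The agents are the vertices of an undirected graph. The non-Byzantine agents form the set $\RR=\{1,\dots,R\}$. The other agents may send arbitrary vectors, chosen with knowledge of everything that has happened so far, including the current samples and noise. Agent $n\in\RR$ holds a finite dataset $\mathcal S_n$, and the goal is to find
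\[
x^*=\arg\min_{x\in\mathbb R^D}f(x),\qquad
f(x):=\frac1R\sum_{n\in\RR}f_n(x),\qquad
f_n(x):=\frac1{|\mathcal S_n|}\sum_{\xi\in\mathcal S_n}f_n(x;\xi).
\]
We write $\nabla f_n(x;\xi)$ for the gradient, or for a fixed measurable choice of subgradient. Its average over $\xi\in\mathcal S_n$ is $\nabla f_n(x)$.

A matrix $X\in\mathbb R^{R\times D}$ has rows $x_1,\dots,x_R$ with average $\bar x$, and likewise for other letters. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Let $P:=I-\frac1R\one\one^\top$. The standard deviation and the diameter,
\[
s(X):=\frac{\|PX\|_F}{\sqrt R}=\Big(\frac1R\sum_{n}\|x_n-\bar x\|^2\Big)^{1/2},
\qquad d(X):=\max_{m,n}\|x_m-x_n\|,
\]
are seminorms. A variance is at most the second moment, and $\|x_m-x_n\|^2\le2\|x_m-\bar x\|^2+2\|x_n-\bar x\|^2$. Hence
\begin{equation}\label{sd}
s(X)^2\le\frac1R\sum_n\|x_n\|^2,\qquad d(X)^2\le 2R\,s(X)^2.
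\end{equation}

\section{Privacy-Preserving and Byzantine-Robust Decentralized SGD}\label{s3}

We recall \cite[Algorithm 1]{yzl}. The initial models $X^0$ are fixed, and the step size is
\[
\alpha^k:=\frac{8}{\mu t_k},\qquad t_k:=k+k_0,
\]
where $\mu$ is the strong convexity coefficient. At iteration $k=0,1,\dots$, every agent $n\in\RR$ takes three steps.
\begin{enumerate}
\item It draws a mini-batch from $\mathcal S_n$ and computes the batch average $g_n^k$ of $\mathrm{Clip}(\nabla f_n(x_n^k;\xi),\tau)$. Here $\mathrm{Clip}(\cdot,\tau)$ is the projection onto the ball of radius $\tau$ about the origin.
\item It draws a standard Gaussian vector $z_n^k$ and sends $y_n^k:=x_n^k-\alpha^k(g_n^k+Cz_n^k)$ to its neighbors. The added noise thus has standard deviation $\sigma^k=C\alpha^k$ in each coordinate.
\item It applies its robust aggregation rule to $y_n^k$ and the received messages. The output is $x_n^{k+1}$.
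\end{enumerate}

\begin{definition}[Virtual mixing matrix and contraction constant \cite{wu,yzl}]\label{def}
Let $W\in\mathbb R^{R\times R}$ be nonnegative with $W\one=\one$. The rules have virtual mixing matrix $W$ and contraction constant $\rho\ge0$ if, for all non-Byzantine messages $Y$ and all Byzantine messages, their outputs $X^+$ satisfy
\begin{equation}\label{rule}
\|x_n^+-(WY)_n\|\le\rho\max_{m\in\RR}\|y_m-(WY)_n\|,\qquad n\in\RR.
\end{equation}
The skewness of $W$ is $\chi^2$, where $\chi:=\|W^\top\one-\one\|/\sqrt R$.
\end{definition}

We suppose throughout that \eqref{rule} holds. In \cite{yzl} the maximum runs only over $n$ and its non-Byzantine neighbors, so every rule considered there is covered.

\section{Disagreement Measure and Learning Error}\label{s4}

Let $\E_k$ denote expectation conditional on the history before iteration $k$. That history determines $X^k$, and hence the finite quantities
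\begin{gather*}
H^k:=s(X^k)^2,\qquad
M_k:=\max\big\{\|\nabla f_n(x;\xi)\|:\ n\in\RR,\ \xi\in\mathcal S_n,\ x\in\{x_n^k,\bar x^k\}\big\},\\
\varphi_k:=\min\{M_k,\tau\},\qquad \beta_k:=\max\{M_k-\tau,0\}.
\end{gather*}
Here $H^k$ is the disagreement measure. At iteration $k$, each clipped gradient has norm at most $\varphi_k$ and is within distance $\beta_k$ of the unclipped one.

The following assumptions all hold in the setting of \cite{yzl}.

\begin{assumption}[Network connectivity]\label{a1}
$\lambda:=1-\|PW\|^2\in(0,1]$.
\end{assumption}

\begin{assumption}[Independent sampling]\label{a2}
Given the history, each mini-batch is uniformly distributed among the subsets of a fixed size. The vectors $z_1^k,\dots,z_R^k$ are independent of each other, of the history and of the current mini-batches.
\end{assumption}

\begin{assumption}[Strong convexity]\label{a3}
Every $f_n(\cdot\,;\xi)$ is $\mu$-strongly convex.
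\end{assumption}

\begin{assumption}[Bounded stochastic gradient]\label{a4}
$M_k\le M$ almost surely for all $k$. In this case we write $\varphi:=\min\{M,\tau\}$ and $\beta:=\max\{M-\tau,0\}$.
\end{assumption}

The aggregation rules enter the analysis only through the next lemma, which is deterministic.

\begin{lemma}[One aggregation round]\label{lem}
Define the seminorm $N:=\chi s+\rho d$. If \eqref{rule} holds, then
\[
s(X^+)\le\big(\|PW\|+\rho\sqrt{2R}\big)\,s(Y),\qquad \|\bar x^+-\bar y\|\le N(Y).
\]
\end{lemma}

\subsection{Disagreement Measure}

The first inequality of Lemma~\ref{lem} gives consensus.

\begin{theorem}[Disagreement measure]\label{t1}
Let Assumptions~\ref{a1}, \ref{a2} and~\ref{a4} hold. Suppose that $\sqrt{1-\lambda}+\rho\sqrt{2R}\le q$ for some $q\in(0,1)$, and that $k_0\ge4/(1-q)$. Then for all $k\ge0$,
\begin{equation}\label{H}
\E H^k\le q^kH^0+A\,(\alpha^k)^2,\qquad A:=\frac{2(\varphi^2+DC^2)}{(1-q)^2}.
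\end{equation}
\end{theorem}

Under the condition $\rho<\lambda/(8\sqrt R)$ of \cite{yzl}, we may take $q=1-\lambda/4$, because $\sqrt{1-\lambda}\le1-\lambda/2$. Then \eqref{H} reads
\[
\E H^k\le c_1^kH^0+\frac{c_2\varphi^2+c_3C^2}{\mu^2(k+k_0)^2},\qquad
c_1=1-\frac\lambda4,\quad c_2=\frac{2048}{\lambda^2},\quad c_3=Dc_2,
\]
which is \cite[Theorem 1]{yzl}. In general $c_3$ has to depend on $D$: for $\rho=0$, the fresh noise alone contributes $DC^2(\alpha^k)^2\|PW\|_F^2/R$ to $\E H^{k+1}$.

\subsection{Learning Error}

The second inequality of Lemma~\ref{lem} gives the main theorem. Put $f_{best}^k:=\min_{1\le j\le k}f(\bar x^j)$ and
\begin{align*}
\Gamma_k&:=(2R\rho^2+\chi^2)\frac{H^k}{(\alpha^k)^2}+(4\rho^2+\chi^2)\varphi_k^2+(20\rho^2\ln R+\chi^2)DC^2,\\
\varepsilon_k&:=\frac{16(\varphi_k^2+DC^2/R)}{\mu t_k}+4M_k\sqrt{H^k}+\frac{4\beta_k^2+36\Gamma_k}{\mu}.
\end{align*}

\begin{theorem}[Learning error]\label{t2}
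Let $k_0\ge8$ and $k\ge1$. Under Assumptions~\ref{a2} and~\ref{a3},
\begin{equation}\label{general}
\E[f_{best}^k-f(x^*)]\le\frac{\mu k_0\|\bar x^0-x^*\|^2}{8(k+1)}+\frac1{k+1}\sum_{j=0}^k\frac{t_j}{t_k}\,\E\varepsilon_j.
\end{equation}
If Assumption~\ref{a4} also holds, then
\begin{align}
\E[f_{best}^k-f(x^*)]\le{}&\frac{c_4\mu\|\bar x^0-x^*\|^2}{k+1}+\frac{8(\varphi^2+DC^2/R)\ln(k+k_0)}{\mu(k+1)}\notag\\
&+\frac{c_5(4\rho^2+\chi^2)\varphi^2}{\mu}+\frac{c_6(8\rho^2\ln R+\chi^2)DC^2}{\mu}+\frac{4M}{k+1}\sum_{j=0}^k\E\sqrt{H^j}\notag\\
&+\frac{c_7(4R\rho^2+\chi^2)\mu}{k+1}\sum_{j=0}^k(j+k_0)^2\,\E H^j+\frac{16\max\{M-\tau,0\}^2}{\mu},\label{seven}
\end{align}
with $c_4=k_0/8$, $c_5=36$, $c_6=90$ and $c_7=9/16$.
\end{theorem}

Inequality \eqref{seven} is \cite[Theorem 2]{yzl}, whose statement takes $k_0$ sufficiently large and leaves $c_4,\dots,c_7$ unspecified. As there, $\rho$ need not be small. When it is small, the two theorems combine as follows.

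\begin{corollary}[Learning error]\label{cor}
Let Assumptions~\ref{a1}--\ref{a4} hold, let $q$ and $A$ be as in Theorem~\ref{t1}, and let $k_0\ge\max\{8,4/(1-q)\}$. Then, as $k\to\infty$,
\[
\E[f_{best}^k-f(x^*)]\le\frac{4\beta^2+36\Gamma}{\mu}+O\Big(\frac1k\Big),
\]
where $\Gamma:=(2R\rho^2+\chi^2)A+(4\rho^2+\chi^2)\varphi^2+(20\rho^2\ln R+\chi^2)DC^2$.
\end{corollary}

Take $q=1-\lambda/4$, and treat $\mu$, $\lambda$, $R$ and $D$ as constants, as in \cite{yzl}. The non-vanishing term then has the order \eqref{order}.

\begin{remark}
A strongly convex function cannot have bounded gradients on all of $\mathbb R^D$ \cite{nguyen}. Assumption~\ref{a4} asks for the bound only at $x_n^k$ and $\bar x^k$, the points at which the proof in \cite{yzl} applies it. With Gaussian noise, even this typically fails. For that reason we prove \eqref{general} without it. The right-hand side of \eqref{general} is finite whenever the gradients grow at most linearly, as in $\ell_2$-regularized softmax regression. Moreover, the proofs of Theorem~\ref{t1} and Corollary~\ref{cor} apply unchanged under the moment condition $\sup_k\E M_k^2\le M^2$, with $\beta^2$ read as $\sup_k\E\beta_k^2$.
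\end{remark}

\section{The Tradeoff and Comparison of the Proofs}\label{s5}

Exact averaging has $N=0$, and the noise then costs only a transient term. An imperfect rule may shift the average by $N(Y)$, which grows with the spread of the messages. The noise spreads the messages by an amount proportional to $C\alpha^k$. It therefore allows a gradient bias proportional to $(\rho+\chi)C$, however small the step size is. The square of this bias is the term $(\rho^2+\chi^2)C^2$ in \eqref{order}.

Following this description removes the following parts of the proof in \cite{yzl}.
\begin{itemize}
\item That proof decomposes the mean-square spread and the maximal spread of the messages separately, and carries both through the descent recursion. Here one triangle inequality for $N$ does both jobs, and the descent argument sees only the number $\Gamma_k$.
\item It separates the aggregation error from the SGD step by a time-dependent Young inequality, and ends with a harmonic sum. Here the aggregation error is part of the gradient, and is absorbed together with the clipping bias. The potential obeys the exact identity \eqref{identity}, and no harmonic sum arises.
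\item Its disagreement bound chooses two further Young parameters, unrolls the recursion, and quotes an outside lemma on the resulting sums. Here the contraction is proved before squaring, and one induction finishes the argument.
\end{itemize}

\section{Conclusions}\label{s6}

The learning error theorem of Ye, Zhu and Ling follows from a seminorm bound on one aggregation round and the elementary analysis of biased centralized SGD. This route recovers their statement and gives an $O(1/k)$ transient error. Like the original, the result is an upper bound, and we make no claim that its dependence on the number of agents is optimal.

\newpage
\section*{Supplementary Material}
\setcounter{section}{0}

\section{Proof of Lemma~\ref{lem}}

\begin{proof}
Write $X^+=WY+E$. Each row of $WY$ is a convex combination of the rows of $Y$, so it is within distance $d(Y)$ of every $y_m$. By \eqref{rule}, every row of $E$ has norm at most $\rho\,d(Y)$. Hence $s(E)$ and $\|\bar e\|$ are both at most $\rho\,d(Y)$.

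Since $W\one=\one$, we have $PW=PWP$, and so $s(WY)\le\|PW\|\,s(Y)$. The first claim follows from $s(X^+)\le s(WY)+s(E)$ and \eqref{sd}.

The entries of $W^\top\one-\one$ sum to zero, so
\[
\bar x^+-\bar y=\tfrac1R(W^\top\one-\one)^\top PY+\bar e.
\]
By Cauchy--Schwarz, the first summand has norm at most $\chi\,s(Y)$. This proves the second claim.
\end{proof}

\section{Proof of Theorem~\ref{t1}}

\begin{proof}
Let $U:=G^k+CZ^k$, so that $Y^k=X^k-\alpha^kU$. Lemma~\ref{lem} gives $s(X^{k+1})\le q\,s(X^k)+\alpha^ks(U)$. By \eqref{sd} and the independence of the noise, $\E s(U)^2\le\varphi^2+DC^2$. Convexity of the square, with weights $q$ and $1-q$, now yields
\[
\E H^{k+1}\le q\,\E H^k+\frac{(\alpha^k)^2\,\E s(U)^2}{1-q}\le q\,\E H^k+\frac{1-q}2A(\alpha^k)^2.
\]
The bound \eqref{H} is trivial at $k=0$. If it holds at $k$, then $\E H^{k+1}\le q^{k+1}H^0+\frac{1+q}2A(\alpha^k)^2$. It therefore holds at $k+1$, because $(\alpha^{k+1}/\alpha^k)^2\ge1-2/k_0\ge(1+q)/2$.
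\end{proof}

\section{Proof of Theorem~\ref{t2}}

\begin{proof}
Fix an iteration $k\ge0$. Write $t:=t_k$, $w:=\bar x^k-x^*$, $\Delta_k:=f(\bar x^k)-f(x^*)$ and $\nu_k:=\varphi_k^2+DC^2/R$.

\medskip\noindent\textbf{Step 1: The average performs biased SGD.}
With $b:=(\bar y^k-\bar x^{k+1})/\alpha^k$, we have
\[
\bar x^{k+1}=\bar x^k-\alpha^kv,\qquad v:=\bar g^k+C\bar z^k+b.
\]
Lemma~\ref{lem} and the triangle inequality give
\begin{equation}\label{bias}
\|b\|\le N(X^k)/\alpha^k+N(G^k)+C\,N(Z^k).
\end{equation}
Since $N=\chi s+\rho d$, the right-hand side has six summands. They are controlled by
\begin{align*}
s(X^k)^2&=H^k,& s(G^k)^2&\le\varphi_k^2,& \E_k s(Z^k)^2&\le D,\\
d(X^k)^2&\le2RH^k,& d(G^k)^2&\le4\varphi_k^2,& \E_k d(Z^k)^2&\le20D\ln R.
\end{align*}
The first five bounds follow from \eqref{sd} and $\|g_n^k\|\le\varphi_k$. The last is trivial for $R=1$. For $R\ge2$, it follows by taking logarithms in Jensen's inequality
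\[
\exp\big(\E_kd(Z^k)^2/8\big)\le\sum_{m<n}\E\exp\big(\|z_m^k-z_n^k\|^2/8\big)\le R^2\,2^{D/2}.
\]
Cauchy--Schwarz on the six summands, together with $\E_k\|\bar g^k+C\bar z^k\|^2\le\nu_k$, gives
\begin{equation}\label{moments}
\E_k\|b\|^2\le6\Gamma_k,\qquad \E_k\|v\|^2\le2\nu_k+12\Gamma_k.
\end{equation}

\medskip\noindent\textbf{Step 2: Strong convexity absorbs the bias.}
Let $p_n:=\nabla f_n(x_n^k)$ and split $w=(x_n^k-x^*)+(\bar x^k-x_n^k)$. Strong convexity at $x_n^k$, followed by convexity at $\bar x^k$, gives
\begin{align*}
\langle p_n,w\rangle
&\ge f_n(x_n^k)-f_n(x^*)+\tfrac\mu2\|x_n^k-x^*\|^2-M_k\|x_n^k-\bar x^k\|\\
&\ge f_n(\bar x^k)-f_n(x^*)+\tfrac\mu2\|x_n^k-x^*\|^2-2M_k\|x_n^k-\bar x^k\|.
\end{align*}
Averaging over $n$ and using Jensen's inequality, we obtain $\langle\bar p,w\rangle\ge\Delta_k+\frac\mu2\|w\|^2-2M_k\sqrt{H^k}$.

The mini-batches are uniform and the noise is centered, so $\delta:=\|\E_kv-\bar p\|\le\beta_k+\E_k\|b\|$. By \eqref{moments}, $\delta^2\le2\beta_k^2+12\Gamma_k$. Since $\delta\|w\|\le\frac\mu4\|w\|^2+\delta^2/\mu$, it follows that
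\begin{equation}\label{descent}
\langle\E_kv,w\rangle\ge\Delta_k+\frac\mu4\|w\|^2-2M_k\sqrt{H^k}-\frac{2\beta_k^2+12\Gamma_k}{\mu}.
\end{equation}

\medskip\noindent\textbf{Step 3: One square telescopes.}
Define $V_k:=\frac\mu{16}(t_k-1)^2\|\bar x^k-x^*\|^2$. Because $t\alpha^k=8/\mu$,
\begin{equation}\label{identity}
V_{k+1}=\frac\mu{16}\Big\|tw-\frac8\mu v\Big\|^2=\frac{\mu t^2}{16}\|w\|^2-t\langle v,w\rangle+\frac4\mu\|v\|^2.
\end{equation}
Apply $\E_k$ and insert \eqref{moments} and \eqref{descent}. Since $t^2-4t\le(t-1)^2$ and $48\le6t$,
\begin{align*}
t\Delta_k+\E_kV_{k+1}
&\le\frac{\mu(t^2-4t)}{16}\|w\|^2+2tM_k\sqrt{H^k}+\frac{t(2\beta_k^2+12\Gamma_k)+8\nu_k+48\Gamma_k}{\mu}\\
&\le V_k+\frac t2\,\varepsilon_k.
\end{align*}
All terms are nonnegative. Taking expectations and chaining over the iterations $0,\dots,k$ gives
\[
\sum_{j=0}^kt_j\,\E\Delta_j\le V_0+\frac12\sum_{j=0}^kt_j\,\E\varepsilon_j.
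\]
Now let $k\ge1$, and drop the term $j=0$ on the left. For $1\le j\le k$ we have $t_j\ge jt_k/k$ and $\Delta_j\ge f_{best}^k-f(x^*)\ge0$. The left-hand side is thus at least $\frac12(k+1)t_k\,\E[f_{best}^k-f(x^*)]$. Dividing, and using $(k_0-1)^2\le k_0t_k$, proves \eqref{general}.

Finally, under Assumption~\ref{a4}, bound $M_j,\varphi_j,\beta_j$ by $M,\varphi,\beta$. The first summand of $\varepsilon_j$ contributes at most $16(\varphi^2+DC^2/R)/(\mu t_k)$ to \eqref{general}. This is at most the second term of \eqref{seven}, because $\ln t_k\ge2$ and $t_k\ge k+1$. In the other summands, use $t_j/t_k\le1$ and $(\alpha^j)^{-2}=\mu^2t_j^2/64$. This gives \eqref{seven} term by term.
\end{proof}

\section{Proof of Corollary~\ref{cor}}

\begin{proof}
By Theorem~\ref{t1} and the geometric decay of $q^j$,
\[
\E\big[M_j\sqrt{H^j}\big]\le M\sqrt{\E H^j}=O(1/t_j),\qquad
\E\Gamma_j\le\Gamma+O(t_j^2q^j)\le\Gamma+O(1/t_j).
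\]
Hence $\E\varepsilon_j\le(4\beta^2+36\Gamma)/\mu+c/t_j$ for some $c$ independent of $j$. The last term of \eqref{general} is therefore at most $(4\beta^2+36\Gamma)/\mu+c/t_k$, and the first term is $O(1/k)$.
\end{proof}

\end{document}
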